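# A short proof of Zolezzi's condition number theorem for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zolezzi bounded the distance from a well-conditioned variational inequality to a restricted class of ill-conditioned ones by a multiple of the reciprocal of its condition number. His setting is a bounded constraint set in a smooth reflexive Banach space, with interiority conditions, a Lipschitz duality mapping and a directional condition on the solutions. We give a short elementary proof with the same constant. A continuation argument along a segment replaces both the differentiability theory of Lipschitz functions and the Aubin property. Neither convexity of the constraint set nor strict convexity of the norm is needed. We also prove the companion lower bound directly, when the localization radius defining the restricted class can be taken arbitrarily small. An example shows that the lower bound can fail for a fixed radius.

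*Key words:* variational inequalities, condition number theorems, distance to ill-conditioning.

## 1. Introduction

In the Euclidean operator norm, an invertible matrix $A$ lies at distance $1/\|A^{-1}\|$ from the singular matrices. A condition number theorem extends this formula to another class of problems, by estimates

$$\frac{c_1}{\operatorname{cond}Q}\le d\le \frac{c_2}{\operatorname{cond}Q} \tag{$*$}$$

for the distance $d$ from a problem $Q$ to the ill-conditioned ones. See [10, 11] for optimization problems and [3] for the related radius of metric regularity.

For variational inequalities with perturbed right-hand side, the upper estimate in $(*)$ is the main result of Zolezzi [12, Corollary 10]. Combined with the lower estimate of [13], it gives the two-sided theorem [12, Theorem 13]. Perturbations of the operator are treated in [14].

The hard step in [12] is to bound the condition number by a constant $C^*$ which controls the solutions along short rays. The argument there passes through the Aubin property to show that $p\mapsto\operatorname{dist}[u,S(p)]$ is Lipschitz, where $S$ is the solution mapping. It then invokes dense Gateaux differentiability of Lipschitz functions, together with a mean value theorem (compare Preiss [9]), and estimates the gradients.

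We instead follow a solution along the segment joining two right-hand sides, each time going almost as far as possible. This uses only completeness, and works in every Banach space. For the other step of the upper bound we keep the comparison operator of [12], in terms of which the constants are defined. We solve its variational inequality explicitly, so that no minimization or argument by contradiction is required. The lower bound follows from a geometrically convergent iteration. The proofs use nothing beyond textbook facts about norms and reflexivity.

The techniques are classical, and our contribution is to show that they suffice here. The ordering used in the continuation argument goes back to Bishop and Phelps [1], and the almost maximal steps are those of Ekeland [4] and of Brézis and Browder [2]. The resulting Theorem 4 is a directional variant of known regularity criteria; the closest we know are Ioffe's [6, Theorem 3.1] and those of Klatte and Kummer [7]. The iteration for the lower bound is that of Lyusternik and Graves [5], in the set-valued form of Nadler [8], and its conclusion is a version of Milyutin's perturbation theorem (see [6]). We know [13] only from its abstract and from the statement reproduced in [12], so we make no comparison with its proof.

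Section 2 fixes the notation. Sections 3, 4 and 5 state the upper bound, the case of convex optimization and the two-sided theorem. The proofs are in Section 6.

## 2. Notations and basic definitions

The setting is that of [12]. Let $X$ be a real Banach space with dual $X^*$. Fix a closed set $K\subset X$ and a set $\Omega\subset X^*$, each having $0$ as a non-isolated point. Put

$$K_\delta=\{x\in K:\|x\|\le\delta\},\qquad P_r=\{p\in X^*:\|p\|\le r\}.$$

An operator $A:K\to X^*$ determines the variational inequality $Q=(A,K,\Omega)$. Its *solution mapping* assigns to $p\in\Omega$ the set $S(p)$ of those $u\in K$ for which

$$\langle A(u)-p,\,x-u\rangle\ge0\quad\text{for all }x\in K. \tag{1}$$

Write $\operatorname{Lip}E\in[0,+\infty]$ for the least Lipschitz constant on $K$ of a mapping $E$. The distance between two variational inequalities is

$$\operatorname{dist}(Q_1,Q_2)=\sup_{x\in K}\|A_1(x)-A_2(x)\|+\operatorname{Lip}(A_1-A_2). \tag{2}$$

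The *condition number* of $Q$ is

$$\operatorname{cond}Q=\limsup_{p,q\to0,\ p\ne q}\frac{\operatorname{hausd}[S(p),S(q)]}{\|p-q\|}, \tag{3}$$

where hausd is the Pompeiu–Hausdorff distance. It is taken to be $+\infty$ unless $S(p)\neq\emptyset$ for all small $p\in\Omega$. The classes $WC$ and $IC$ of *well-conditioned* and *ill-conditioned* inequalities consist of those with finite and infinite condition number, respectively.

We say that $S$ has *closed graph near* $0$ if $\{(p,u):p\in P_r,\ u\in S(p)\}$ is closed for some $r>0$ with $P_r\subset\Omega$.

**Remark 1.** Two facts follow at once from (1).

(a) If $A$ is continuous and $0\in\operatorname{int}\Omega$, then $S$ has closed graph near $0$, since we may pass to the limit in (1).

(b) If $u\in\operatorname{int}K$ and $p\in\Omega$, then $u\in S(p)$ if and only if $A(u)=p$, since $x-u$ ranges over a neighborhood of $0$.

## 3. Upper bound

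We use the following assumptions:

$$0\in\operatorname{int}\Omega,\qquad 0\in\operatorname{int}K; \tag{4}$$

$$X\text{ is reflexive, and its norm has a Gateaux derivative }j(x)\text{ at each }x\ne0; \tag{5}$$

$$\begin{gathered}\text{for some }\alpha\ge1,\text{ the mapping }D(x)=\|x\|^\alpha j(x),\ D(0)=0,\\ \text{is Lipschitz on bounded subsets of }K.\end{gathered} \tag{6}$$

The restricted class $Z^*$ consists of those $Q$ such that $S(p)$ is nonempty and closed for all small $p$ and, for every sufficiently small $\delta>0$,

$$A(K_\delta)\subset\Omega,\qquad S^{-1}\text{ is single-valued on }K_\delta, \tag{7}$$

$$S(P_r\cap\Omega)\subset K_\delta\quad\text{for some }r>0. \tag{8}$$

Every $Q\in Z^*$ has $A(0)=0$. Indeed, (8) forces $S(0)=\{0\}$, while $0\in S(A(0))$ by (1), so (7) applies. Hence the further requirement in [12], that the operators of the class agree at $0$, holds automatically.

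**Remark 2.** In [12], conditions (7) and (8) are imposed for a "sufficiently small" radius, which we have read as "arbitrarily small". The upper bounds do not depend on this reading. Asking for only one radius enlarges $Z^*$, and so can only decrease the distance to $IC\cap Z^*$. The lower bound is false if only one fixed radius is required; see Example 9.

For bounded $K$, let $K_0=\sup\{\|x\|:x\in K\}$. The comparison operator and the constants of [12] are

$$\begin{gathered}\bar A(x)=(\alpha+2)\|x\|D(x),\qquad L=\sup_{x\in K}\|\bar A(x)-A(x)\|,\\ M=\operatorname{Lip}A+(\alpha+2)(K_0^\alpha+K_0\operatorname{Lip}D).\end{gathered} \tag{9}$$

Both $L$ and $M$ may be infinite.

**Theorem 3.** *If $K$ is bounded and (4), (5), (6) hold, then every $Q=(A,K,\Omega)$ satisfies*

$$\operatorname{dist}(Q,IC\cap Z^*)\le L+M.$$

The condition number will be estimated under the following assumption. There is a constant $C^*>0$ such that, for every sufficiently small $p$, every $w\in S(p)$ and every unit vector $h\in X^*$,

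$$\text{there are arbitrarily small }t>0\text{ and points }v\in S(p+th)\text{ with }\|v-w\|\le C^*t. \tag{10}$$

No uniformity of $t$ with respect to $p$, $w$ or $h$ is required. Assumption (14) of [12], with its auxiliary point $u$ taken equal to $w$, provides such a point $v=z(t)$ for all small $t$. It therefore implies (10) with the same constant.

**Theorem 4.** *Let $X$ be any Banach space and let $0\in\operatorname{int}\Omega$. Suppose that $S(0)\ne\emptyset$, that $S$ has closed graph near $0$, and that (10) holds. Then $\operatorname{cond}Q\le C^*$.*

These two theorems give the main result of [12], with no closedness assumption added.

**Corollary 5.** *Let $K$ be bounded, and let $Q\in WC$ with $\operatorname{cond}Q>0$. Under (4), (5), (6) and (10),*

$$\operatorname{dist}(Q,IC\cap Z^*)\le\frac{(L+M)C^*}{\operatorname{cond}Q}.$$

This contains [12, Corollary 10], where $K$ is also assumed convex and the norm strictly convex.

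## 4. Convex optimization

Let $K$ be convex. Consider functions $f$ which are Gateaux differentiable on an open set containing $K$, and convex and lower semicontinuous on $K$. For $A=\nabla f$, inequality (1) says that $u$ minimizes $f-\langle p,\cdot\rangle$ over $K$. Let $\mathcal B_m$ be the class of these variational inequalities. Both estimates hold within this class, which recovers [12, Theorem 11].

**Theorem 6.** *Let $K$ be bounded and convex, and let $Q\in\mathcal B_m\cap WC\cap Z^*$ with $\operatorname{cond}Q>0$. Under (4), (5), (6) and (10),*

$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}(Q,\mathcal B_m\cap IC\cap Z^*)\le\frac{(L+M)C^*}{\operatorname{cond}Q}.$$

## 5. The full condition number theorem

The next bound is quoted in [12] from [13], for $\Omega$ a ball centered at $0$. We prove it in Section 6.

**Theorem 7.** *Let $X$ be any Banach space and let $0\in\operatorname{int}\Omega$. If $Q\in WC\cap Z^*$ and $\operatorname{cond}Q>0$, then*

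$$\operatorname{dist}(Q,IC\cap Z^*)\ge\frac1{\operatorname{cond}Q}.$$

Corollary 5 and Theorem 7 together give the following result, which contains [12, Theorem 13] with $Z^*$ read as in Remark 2.

**Theorem 8.** *Let $K$ be bounded, and let $Q\in WC\cap Z^*$ with $\operatorname{cond}Q>0$. Under (4), (5), (6) and (10),*

$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}(Q,IC\cap Z^*)\le\frac{(L+M)C^*}{\operatorname{cond}Q}.$$

The following example justifies Remark 2. It is not used in the proofs.

**Example 9.** Take $X=\mathbb R$, $K=[-1/8,1/8]$, $\Omega=[-1,1]$ and $A(x)=x-2x^2$. For small $p$ we have $S(p)=\{A^{-1}(p)\}$. Hence $\operatorname{cond}Q=1$, and the hypotheses of Theorem 8 hold with $C^*=2$. Fix any $\delta\in(0,1/8)$, choose $a\in(0,\delta)$, and let $\tilde Q$ have the operator

$$\tilde A(x)=A(x)-(1-2a)\min\{\max\{x,0\},a\}.$$

This continuous function is negative for $x<0$, vanishes at $0$ and $a$, and is positive elsewhere on $K$. For small $p$, therefore, $\tilde S(p)=\tilde A^{-1}(p)$ is nonempty and closed, and (7), (8) hold with the radius $\delta$.

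Now $a\in\tilde S(0)$, whereas $\tilde S(p)\subset(-\infty,0)$ for small $p<0$. Thus $\tilde Q\in IC$, although

$$\operatorname{dist}(Q,\tilde Q)=(1-2a)(1+a)<1=1/\operatorname{cond}Q.$$

## 6. Proofs

**Proof of Theorem 3.** Let $\bar Q=(\bar A,K,\Omega)$, with solution mapping $\bar S$. Recall that $\|j(x)\|=1$ and $\langle j(x),x\rangle=\|x\|$ for $x\neq0$. As in [12], the identity

$$\|x\|D(x)-\|y\|D(y)=(\|x\|-\|y\|)D(x)+\|y\|(D(x)-D(y))$$

gives $\operatorname{Lip}\bar A\le(\alpha+2)(K_0^\alpha+K_0\operatorname{Lip}D)$. Hence $\operatorname{dist}(Q,\bar Q)\le L+M$, and it remains to show that $\bar Q\in IC\cap Z^*$.

Since $\bar A$ is continuous and $\bar A(0)=0$, assumption (4) and Remark 1 give (7) and the closedness of $\bar S(p)$ for small $p$. Taking $x=0$ in (1), we find

$$(\alpha+2)\|u\|^{\alpha+1}\le\|p\|\quad\text{for all }u\in\bar S(p).$$

This gives (8) and $\bar S(0)=\{0\}$.

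Let $p\ne0$ be small. By reflexivity $p$ attains its norm, so after scaling there is $u\neq0$ with

$$\langle p,u\rangle=\|p\|\,\|u\|,\qquad(\alpha+2)\|u\|^{\alpha+1}=\|p\|.$$

By (4), $u\in K$. The nonnegative function $x\mapsto\|p\|\,\|x\|-\langle p,x\rangle$ vanishes at $u$, so its derivative there is zero. That is, $p=\|p\|j(u)=\bar A(u)$. Thus $u\in\bar S(p)$, and $\bar Q\in Z^*$. The same point shows that $\bar Q\in IC$, because

$$\frac{\operatorname{hausd}[\bar S(p),\bar S(0)]}{\|p\|}\ge\frac{\|u\|}{\|p\|}=\frac1{(\alpha+2)\|u\|^\alpha}\to+\infty\quad\text{as }p\to0.\qquad\square$$

**Proof of Theorem 4.** Choose $r>0$ such that $P_r\subset\Omega$, the graph of $S$ over $P_r$ is closed, and (10) holds at every point of $P_r$. Let $p\ne q$ belong to $P_r$, and let $u_0\in S(p)$. It suffices to find

$$u\in S(q)\quad\text{with}\quad\|u-u_0\|\le C^*\|q-p\|. \tag{11}$$

Indeed, the case $p=0$ then shows that $S$ has nonempty values on $P_r$, and exchanging $p$ and $q$ bounds the quotient in (3) by $C^*$.

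Put $T=\|q-p\|$ and $h=(q-p)/T$, and consider the closed set

$$G=\{(t,u):0\le t\le T,\ u\in S(p+th)\}.$$

Say that $(s,v)$ *follows* $(t,u)$ if $\|v-u\|\le C^*(s-t)$. This relation is reflexive and transitive, and it implies $s\ge t$.

Start from $(t_0,u_0)=(0,u_0)$. Given $(t_n,u_n)\in G$, let $s_n$ be the supremum of the first coordinates of the points of $G$ which follow it. Among these points choose $(t_{n+1},u_{n+1})$ with $t_{n+1}\ge s_n-2^{-n}$. The sequence $(t_n)$ is nondecreasing and bounded, and

$$\|u_m-u_n\|\le C^*(t_m-t_n)\quad\text{for }m\ge n.$$

Hence $(t_n,u_n)$ converges to a point $(t,u)\in G$ which follows every $(t_n,u_n)$.

Suppose that $t<T$. By (10), applied at $p+th$ with $w=u$, some $(s,v)\in G$ with $s>t$ follows $(t,u)$. It then follows every $(t_n,u_n)$, so that

$$s\le s_n\le t_{n+1}+2^{-n}\to t,$$

a contradiction. Therefore $t=T$. Since $(T,u)$ follows $(0,u_0)$, we have (11). $\square$

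**Proof of Corollary 5.** If $M=+\infty$ there is nothing to prove. Otherwise $A$ is Lipschitz, so $S$ has closed graph near $0$ by Remark 1(a). Also $S(0)\neq\emptyset$, because $Q\in WC$. Theorem 4 gives $C^*/\operatorname{cond}Q\ge1$, and the estimate follows from Theorem 3. $\square$

**Proof of Theorem 7.** Let $\tilde Q=(A+E,K,\Omega)\in Z^*$, with solution mapping $\tilde S$, satisfy $\operatorname{dist}(Q,\tilde Q)<1/\operatorname{cond}Q$. We must show that $\tilde Q\in WC$.

Both operators vanish at $0$, so $E(0)=0$. By (1), whenever $u\in K$ and both $p$ and $p-E(u)$ lie in $\Omega$,

$$u\in\tilde S(p)\iff u\in S(p-E(u)). \tag{12}$$

Put $\lambda=\operatorname{Lip}E$, and choose $k>\operatorname{cond}Q$ with $\theta=k\lambda<1$. By (3) and the definition of $Z^*$, there is a ball $P_r\subset\Omega$, $r>0$, on which $S$ has closed values and

$$\text{for }y,y'\in P_r\text{ and }u\in S(y),\text{ some }u'\in S(y')\text{ has }\|u'-u\|\le k\|y'-y\|. \tag{13}$$

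Since $\tilde Q\in Z^*$, condition (8) lets us choose $\rho\in(0,r]$ such that $\tilde S$ has nonempty values on $P_\rho$ and

$$\|p\|+\lambda\|u_0\|+\frac{\|q-p\|}{1-\theta}\le r\quad\text{for all }p,q\in P_\rho,\ u_0\in\tilde S(p). \tag{14}$$

Fix such $p,q,u_0$, and let $y_0=p-E(u_0)$. Then $\|y_0\|\le\|p\|+\lambda\|u_0\|\le r$, and $u_0\in S(y_0)$ by (12). Using (13), choose successively

$$y_{n+1}=q-E(u_n),\qquad u_{n+1}\in S(y_{n+1}),\qquad\|u_{n+1}-u_n\|\le k\|y_{n+1}-y_n\|.$$

Here $y_1-y_0=q-p$, and for $n\ge1$

$$\|y_{n+1}-y_n\|\le\lambda\|u_n-u_{n-1}\|\le\theta\|y_n-y_{n-1}\|.$$

Inductively $\|y_{n+1}-y_n\|\le\theta^n\|q-p\|$. So $y_{n+1}\in P_r$ by (14), and each choice is possible.

The two sequences converge, to $y\in P_r$ and $u\in K$, with

$$y=q-E(u),\qquad\|u-u_0\|\le\frac{k}{1-\theta}\|q-p\|.$$

By (13), $\operatorname{dist}[u_n,S(y)]\le k\|y_n-y\|\to0$. As $S(y)$ is closed, $u\in S(y)$, and so $u\in\tilde S(q)$ by (12). Exchanging $p$ and $q$, we conclude that $\operatorname{cond}\tilde Q\le k/(1-\theta)<+\infty$. $\square$

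**Proof of Theorem 6.** The lower bound follows from Theorem 7, since the distance is taken to a smaller class. The operator $\bar A$ is the Gateaux gradient of the continuous convex function $\|x\|^{\alpha+2}$. Hence the inequality $\bar Q$ in the proof of Theorem 3 belongs to $\mathcal B_m$, and the proof of Corollary 5 gives the upper bound. $\square$

**Remark 10.** The intermediate result [12, Theorem 8] asserts $\operatorname{cond}Q\le C^*$ for $Q\in WC$ without assuming a closed graph. Its proof chooses $w$ depending on $t$, and so uses the selection assumption on an interval of $t$ independent of $w$.

In that form it too follows from our argument. The mapping $p\mapsto\operatorname{cl}S(p)$ has the same Hausdorff distances as $S$. It is Lipschitz near $0$ with closed values, so it has closed graph near $0$. By approximating $w\in\operatorname{cl}S(p)$ with points of $S(p)$, we see that it satisfies (10) with every constant larger than $C^*$. The proof of Theorem 4 never uses (1), and therefore applies to this mapping.

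## References

[1] E. Bishop, R. R. Phelps. The support functionals of a convex set. *Proc. Sympos. Pure Math.* **7**, Amer. Math. Soc., 1963, 27–35.

[2] H. Brézis, F. E. Browder. A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.* **21** (1976), 355–364.

[3] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar. The radius of metric regularity. *Trans. Amer. Math. Soc.* **355** (2003), 493–517.

[4] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* **47** (1974), 324–353.

[5] L. M. Graves. Some mapping theorems. *Duke Math. J.* **17** (1950), 111–114.

[6] A. D. Ioffe. Metric regularity. Theory and applications – a survey. arXiv:1505.07920.

[7] D. Klatte, B. Kummer. Optimization methods and stability of inclusions in Banach spaces. *Math. Program.* **117** (2009), 305–330.

[8] S. B. Nadler, Jr. Multi-valued contraction mappings. *Pacific J. Math.* **30** (1969), 475–488.

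[9] D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* **91** (1990), 312–345.

[10] T. Zolezzi. On the distance theorem in quadratic optimization. *J. Convex Anal.* **9** (2002), 693–700.

[11] T. Zolezzi. A condition number theorem in convex programming. *Math. Program.* **149** (2015), 195–207.

[12] T. Zolezzi. An upper bound for a condition number theorem of variational inequalities. *Serdica Math. J.* **49** (2023).

[13] T. Zolezzi. A lower bound for a condition number theorem of variational inequalities. *J. Convex Anal.* **30** (2023), 1379–1390.

[14] T. Zolezzi. A condition number theorem for variational inequalities under operator perturbations. *J. Convex Anal.* **32** (2025), 951–960.
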